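# Global convergence of a synchronous generator with a series RL load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a round-rotor synchronous generator with constant field current and no damper windings. It is driven by a constant torque, has positive viscous damping, and supplies a balanced series RL load. The stator dynamics are retained, and the system can have one, two or three equilibria. We prove that, for all positive parameter values, every trajectory converges to an equilibrium. The model therefore has no limit cycles and no chaotic attractors. When there are three equilibria, the stable manifold of the middle one is the common boundary of the regions of attraction of the other two, and these three sets fill the state space. The proof uses Brouwer's translation theory to reduce any recurrence to a single rise and fall of the rotor speed. Comparison arguments then exclude such a motion.

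## 1. Introduction

An islanded generator has no grid to impose its frequency. Its speed results from the interaction of the rotor with the currents in the stator and the load. When the electrical transients are retained, this interaction is nonlinear, and several steady speeds can coexist. Linearization shows which of them survive small disturbances. It does not show whether the machine settles at all after a large one.

The basic example is a single machine supplying a series RL load. Khodabakhshloo, Ratnam and Petersen [1] reduced its equilibrium equations to a cubic. They gave a sufficient condition for global stability, and an example with two locally stable equilibria. Coexisting speeds have also been reported for a related generator–load model [2].

Global results for machines with stator dynamics commonly use a shifted energy function [1, 3, 4]. The results in [3, 4] allow more detailed machine models than ours. However, a condition that makes one equilibrium globally attractive must fail when there are several. Coexisting equilibria are treated in [5, 6] for a generator on an infinite bus, and nonlocal results for induction motors are given in [7]. These results require inequalities on the parameters. To our knowledge, the global behavior of the model in [1] has not been determined in its bistable range.

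In this paper, we prove that every trajectory of that model converges, for all positive parameter values and all initial states. We also determine the global phase portrait in the bistable case. The proof has two parts. First, we show that the state cannot return to itself after one rise and one fall of the speed, even if the rotor reverses on the way. Next, we show that any more complicated recurrence would force such a return.

Three classical ideas enter the proof. We write a Lorenz-type system as a Duffing oscillator with a varying coefficient. We compare orbit arcs at opposite values of a coordinate, as in Filippov's method for Liénard equations. We also use Brouwer's theory to prove convergence, as was done for competitive systems in [8].

Section 2 presents the model, and Section 3 treats its equilibria. Section 4 contains the main theorem, its proof and an example. Section 5 concludes the paper, and the Appendix proves an auxiliary inequality.

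## 2. Synchronous Machine System

### 2.1 Generator with an impedance load

In the rotor $dq$ frame, the model of [1] is

$$
\begin{aligned}
J\dot\omega&=-D\omega-bi_q+T_m,\\
L\dot i_d&=-Ri_d-L\omega i_q,\\
L\dot i_q&=L\omega i_d-Ri_q+b\omega .
\end{aligned}\tag{1}
$$

Here $\omega$ is the rotor speed, $J$ the inertia, $D$ the damping coefficient, $T_m$ the driving torque and $b$ the field flux constant. The totals $R$ and $L$ include the stator, line and load. All six parameters are positive. The rotor angle does not enter (1) and is omitted from the state.

### 2.2 Coordinate transformation

We measure time in units of $L/R$ and speed in units of $R/L$, keeping the symbols $t$ and $\omega$. Define

$$
k=\frac{b^2L}{JR^2},\quad d=\frac{DL}{JR},\quad T=\frac{T_mL^2}{JR^2},\quad
X=k\Big(1+\frac{Li_d}{b}\Big),\quad Y=\frac{kLi_q}{b}.
$$

Then (1) becomes

$$
\dot\omega=T-d\omega-Y,\qquad \dot X=k-X-\omega Y,\qquad \dot Y=\omega X-Y. \tag{2}
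$$

The flux magnitude $r=\sqrt{X^2+Y^2}$ satisfies $\dot r\le k-r$. Hence all solutions are bounded in forward time, and every compact invariant set lies in $\{r\le k\}$.

Set $\gamma=1+d$ and

$$
p=T-d\omega-Y,\qquad E=\tfrac12\omega^2-X,\qquad F=T\omega-d\omega^2-k+X.
$$

Then $F=g(\omega)-E$, where $g(\omega)=T\omega+(\frac12-d)\omega^2-k$. The triple $(\omega,p,E)$ is a global coordinate system, and

$$
\dot\omega=p,\qquad \dot p=T-\gamma p-\omega(X+d),\qquad \dot E=F. \tag{3}
$$

We also have

$$
\dot X=\omega p-F,\qquad \dot F=-F+g'(\omega)p, \tag{4}
$$

and

$$
F\le T\omega-d\omega^2\le T\omega\qquad\text{if } r\le k. \tag{5}
$$

Finally, $\ddot p=\omega F$ at any point where $p=\dot p=0$.

## 3. Equilibrium Points

### 3.1 The equilibrium cubic

The equilibria of (2) correspond one-to-one to the real roots of

$$
P(\omega)=(1+\omega^2)(d\omega-T)+k\omega .
$$

These roots lie in $(0,T/d)$. In the original units, the equation is

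$$
DL^2\omega^3-T_mL^2\omega^2+(b^2R+DR^2)\omega-T_mR^2=0. \tag{6}
$$

The term $b^2R$ is printed as $b^2R^2$ in [1], which does not affect the example there.

At an equilibrium, the characteristic polynomial is

$$
\lambda^3+(\gamma+1)\lambda^2+(\gamma+\omega^2+T/\omega)\lambda+P'(\omega).
$$

If $P'(\omega)<0$, it has one positive root and two roots with negative real part.

### 3.2 A Lyapunov function near a curve through the equilibria

For $\omega>0$, put

$$
G=X+d-\frac T\omega=F+\frac P\omega,\qquad c=1+\frac{T}{\omega^3},\qquad \rho=\sqrt{p^2+G^2},
$$

and let $\Lambda$ be a primitive of $P/\omega^2$. Then

$$
\dot p=-\gamma p-\omega G,\qquad \dot G=-G+\omega(cp+\Lambda'). \tag{7}
$$

We define the *axis* and the *section* by

$$
\mathcal A=\{\omega>0,\ p=G=0\},\qquad \mathcal S=\{\omega>0,\ p=0,\ G>0\}.
$$

The flow crosses $\mathcal S$ transversally, at local maxima of the speed. The axis contains all equilibria. On the axis,

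$$
F=-P/\omega,\qquad \ddot p=-P,\qquad E=\tfrac12\omega^2+d-T/\omega. \tag{8}
$$

Consider

$$
W=\tfrac12G^2+\tfrac12cp^2+\Lambda'p+\gamma\Lambda .
$$

Equation (7) gives

$$
\dot W=-G^2-\mu p^2,\qquad
\mu=1+\frac{k+d}{\omega^2}+\frac{(d-1)T}{\omega^3}+\frac{3Tp}{2\omega^4}. \tag{9}
$$

On the axis, $\mu=1+(k-X)/\omega^2+dT/\omega^3$, which exceeds $1$ if $r\le k$. Hence there is $\delta_0>0$ such that $\dot W\le-\rho^2/2$ on the compact tube

$$
\mathcal N=\{\omega>0,\ \rho\le\delta_0,\ r\le k+\delta_0\}.
$$

Moreover,

$$
W=\gamma\Lambda(\omega+p/\gamma)+\tfrac12G^2+\frac{\mu}{2\gamma}p^2+O(p^3).
$$

If $P$ changes sign from negative to positive at a root, then $W$ has a strict local minimum at that equilibrium. By LaSalle's principle, the equilibrium is asymptotically stable. Since $P$ is a cubic, at most one equilibrium is not of this kind.

## 4. Global Stability Analysis

**Theorem 1.** *Let $J,D,L,R,b,T_m>0$.*

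1. *Every solution of (1) converges to an equilibrium as $t\to\infty$.*
2. *If (6) has only one distinct real root, the equilibrium is globally asymptotically stable.*
3. *Suppose (6) has three distinct real roots, and order the equilibria $e_1,e_2,e_3$ by speed. Then $e_1$ and $e_3$ are asymptotically stable. The state space is the disjoint union of their regions of attraction and the two-dimensional stable manifold of $e_2$, which is the boundary of each region. The only nonconstant trajectories bounded for all $t\in\mathbb R$ are one from $e_2$ to $e_1$ and one from $e_2$ to $e_3$.*

Section 4.1 defines a loop, which is a closed motion with one rise and one fall of the speed. Sections 4.2 and 4.3 prove that there are no loops. Section 4.4 shows that recurrence would produce one.

### 4.1 Reversals and loops

**Lemma 2.**

1. *The half-space $\{\omega\le0\}$ contains no bounded forward or backward half-orbit.*
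2. *Suppose a solution in $\{r\le k\}$ has $\omega(t_0)=0$ and $\omega<0$ on $(t_0,t_1)$. Then $p(t_0)<0$, and $\dot p>0$ at every zero of $p$ in $(t_0,t_1)$. In particular, there is at most one such zero. If $\omega(t_1)=0$, then $p(t_1)>0$.*

*Proof.* Part 1. The limit set of such a half-orbit lies in $\{\omega\le0,\ r\le k\}$, where $\dot E=F\le0$. It therefore contains an orbit with $F\equiv0$. This forces $\omega\equiv0$, $X=k$ and $Y=0$, which gives the contradiction $\dot\omega=T$.

Part 2. The endpoint statements hold because $\dot p=T>0$ when $\omega=p=0$. Thus $Y(t_0)>T$, and $r-E=r+X>0$ at $t_0$. It stays positive, since almost everywhere

$$
\frac{d}{dt}(r-E)=(k-r)\Big(1+\frac Xr\Big)-T\omega+d\omega^2\ge0 .
$$

The solution therefore avoids $\{Y=0,\ X\le0\}$, where $r-E=-\omega^2/2$.

Suppose $t_2$ is the first zero of $p$ with $\dot p\le0$. At $t_2$ we have $X+d<0$ and $Y>0$. In the quadrant $X<0<Y$ we have $\dot X>0$. Following the solution backward, we see that it lies in this quadrant on all of $[t_0,t_2]$, with $X$ increasing.

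If $p<0$ on $[t_0,t_2)$, then $\dot p(t_2)=0$ and $\ddot p(t_2)=\omega F>0$, which is impossible. Otherwise $p$ has exactly one earlier zero. At that zero, $|\omega|$ is larger and $X+d$ is more negative than at $t_2$. Hence $\dot p=T+|\omega|(X+d)<0$ there, contrary to the choice of $t_2$. ∎

The closed motions obtained in Section 4.4 are limits of orbits of modified systems, and they may slide along the axis. The following definition allows for this. We call a value of $\omega$ a *level*.

**Definition.** A *loop* consists of an interval $[u,v]$, with $u<v$ and $v>0$, and two continuous branches in $\{r\le k\}$,

$$
(\omega,p,E)=(w,\ \pm p_\pm(w),\ E_\pm(w)),\qquad p_\pm\ge0,\quad w\in[u,v],
$$

with the following properties.

- **(L1)** At $u$ and $v$, $p_\pm=0$ and $E_+=E_-$. The sum $p_++p_-$ is not identically zero.
- **(L2)** On every open interval where $p_\pm>0$, the branch is an orbit arc of (2).
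- **(L3)** At every interior zero $w$ of $p_\pm$, the branch is on $\mathcal A$ and $\pm P(w)\le0$.

We traverse the *rise* ($+$) upward and the *fall* ($-$) downward. Subscripts $\pm$ also denote the values of other functions on the branches.

By (3),

$$
(p_\pm^2/2)'=T\mp\gamma p_\pm-w(X_\pm+d). \tag{10}
$$

This also holds at interior zeros, because the right side is continuous and vanishes there. Put

$$
U=E_--E_+=X_+-X_-,\qquad \Pi=\tfrac12(p_+^2-p_-^2).
$$

Then

$$
\Pi'=-wU-\gamma(p_++p_-),\qquad \Pi(u)=\Pi(v)=0. \tag{11}
$$

**Lemma 3.** *Let $V$ be a continuous function of the state, smooth except at finitely many levels, and let $V_{\mathcal A}(\omega)$ be its restriction to the axis. Suppose that, over an interval of levels, $\dot V\le0$ on the orbit arcs of a branch and $PV_{\mathcal A}'\ge0$ at its zeros. Then $V$ is nonincreasing along that part of the branch.*

*Proof.* Ignore the finitely many levels where $P=0$ or $V$ is not smooth. Any other interior point is either followed immediately by an orbit arc or is a limit of zeros lying ahead. In the second case, the forward difference quotients along these zeros tend to $\pm V_{\mathcal A}'$, which is nonpositive by (L3).

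Thus the lower forward Dini derivative is nonpositive, with finitely many exceptions. A continuous function with this property is nonincreasing. ∎

By (8), the lemma applies to $V=E$ wherever $F<0$. Hence

$$
U\text{ is nondecreasing on any interval where }F_+<0\text{ and }F_-<0. \tag{12}
$$

Define

$$
w_0=\max\{w\in[u,v]:U\ge0\text{ on }[u,w]\}.
$$

Then $U(w_0)=0$. If $u<0$, then (5) shows that $U$ is strictly increasing on $[u,0]$, so $w_0>0$. In all cases $w_0\ge0$.

### 4.2 Loops without reversal

The next lemma applies to every loop, whatever the sign of $u$.

**Lemma 4.** *We have $\Pi(w_0)\ge0$. The inequality is strict if $p_++p_-$ is positive somewhere in $(w_0,v)$.*

*Proof.* Assume $w_0<v$. The two branches have the same value of $F$ at $w_0$. By (12) and the maximality of $w_0$, this value is nonnegative. Thus $w_0\le T/d$ by (5).

Let $\bar\omega$ be the largest real root of $P$, and set

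$$
a=\max\{w_0,\ \bar\omega,\ T/(2d)\},\qquad a_1=T/d-a .
$$

Then $0\le a_1\le T/(2d)\le a$. Define

$$
h=d(\omega-a)(\omega-a_1),\qquad H=F+h=X-k+daa_1,
$$

$$
Q=P-\omega h=(k+d-daa_1)\omega-T,\qquad
l=\begin{cases}h/\omega,&\omega>a_1,\\ 0,&\omega\le a_1,\end{cases}
$$

and

$$
V=\tfrac12H^2+\tfrac12p^2+lp+\int_a^\omega(Q+\gamma l).
$$

Since $\omega(X+d)-T=\omega H+Q$, equations (3) and (4) give

$$
\dot V=-HF-l(\omega H+Q)-(\gamma-l')p^2,\qquad V_{\mathcal A}'=cQ+\gamma l. \tag{13}
$$

We verify the hypotheses of Lemma 3 at all levels above $w_0$.

*Levels above $a_1$.* We claim that $lQ\ge0$. For $\omega\ge a$, this holds because $Q$ is affine, $Q(0)<0$ and $Q(a)=P(a)\ge0$. A level with $\max\{w_0,a_1\}<\omega<a$ can exist only if $a=\bar\omega$. Then $Q(a)=0$, and both $l$ and $Q$ are negative.

Also $l'=d(1-aa_1/\omega^2)\le d$. Therefore

$$
\dot V=-H^2-lQ-(\gamma-l')p^2\le-p^2 .
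$$

Since $P=Q+\omega^2l$, we also have $PV_{\mathcal A}'\ge0$.

*Levels in $(w_0,a_1]$.* Here $g'>0$ and $h\ge0$. We claim that $F\ge0$ on both branches.

Where $F_+<0$, (L3) and (8) give $p_+>0$, and (4) gives $F_+'=g'-F_+/p_+>0$. Since $F_+(w_0)\ge0$, the function $F_+$ cannot become negative.

Similarly, where $F_->0$ we have $p_->0$ and $F_-'=g'+F_-/p_->0$. Positivity of $F_-$ therefore persists upward. There are levels arbitrarily close to $w_0$ from above at which $U<0$, and at these levels $F_-=F_+-U>0$. This proves the claim.

It follows that $\dot V=-F(F+h)-\gamma p^2\le-p^2$. At a zero of either branch, $P=-\omega F\le0$ and $Q=P-\omega h\le0$. Again $PV_{\mathcal A}'\ge0$.

Thus $V$ is nonincreasing from the rise at level $w_0$, over the top, to the fall at level $w_0$. It decreases strictly on every orbit arc. The two end states have the same $\omega$ and $X$, so

$$
\Pi(w_0)\ge-l(w_0)\,\big(p_+(w_0)+p_-(w_0)\big),
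$$

with the stated strictness. The right side is nonnegative because $w_0\le a$. ∎

**Proposition 5.** *There is no loop with $u\ge0$.*

*Proof.* By (11), Lemma 4 and (L1), such a loop would satisfy

$$
0=\Pi(u)=\Pi(w_0)+\int_u^{w_0}\big[wU+\gamma(p_++p_-)\big]\,dw>0 .\qquad ∎
$$

### 4.3 Loops with reversal

At negative levels the term $wU$ has the wrong sign. We control it by comparing the levels $w$ and $-w$. The following inequality, proved in the Appendix, is needed.

**Lemma 6.** *Let $q$ be continuous on $[0,x_1]$, with $q(0)=0$ and $q>0$ elsewhere, and suppose $\varphi(x)=\int_0^x dx/q$ is finite. Let $\beta$ be absolutely continuous, and suppose*

$$
\beta(0)=0,\qquad \beta_x\ge T/q,\qquad (q^2/2)_x=\mathrm{const}-x-\beta .
$$

*Then, for all $x_*,x\in[0,x_1]$,*

$$
q(x)^2+\int_0^x\Big[\beta+T\max\{\varphi-\varphi(x_*),0\}\Big]dx\ \ge\ T\big(\varphi(x_1)-\varphi(x_*)\big)\,x .
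$$

**Proposition 7.** *There is no loop with $u<0$.*

*Proof.* Write $u=-m$. For $0\le w\le m$, a hat denotes evaluation at $-w$. For example, $\hat p_-(w)=p_-(-w)$.

**Step 1: the two halves of the fall.** Let $N=(p_-^2-\hat p_-^2)/2$ and $\Delta=E_--\hat E_-$. Both vanish at $w=0$. By (5) and (10),

$$
N'=2T+\gamma(p_-+\hat p_-)+w\Delta,\qquad
\Delta'\ge Tw\Big(\frac1{\hat p_-}-\frac1{p_-}\Big).
$$

For small $w>0$ we have $N>0$. As long as $N>0$, the function $\Delta$ is nondecreasing, and so $N$ is increasing. Hence $v>m$, and on $[0,m]$

$$
\Delta\ge0,\qquad p_-^2\ge\hat p_-^2+4I,\qquad\text{where } I(w)=\int_0^w(T+\gamma\hat p_-). \tag{14}
$$

**Step 2: a comparison function.** We first show that $\chi=(T+\gamma\hat p_-)/w$ is decreasing in $w$. On the negative half of the fall, $w=-\omega$ increases with time. With $y=\hat p_-/w$, equation (3) gives

$$
\dot\chi=-\gamma(\chi+X+d)-\chi y,\qquad \dot y=-(\chi+X+d)-y^2 .
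$$

Also $\dot X=\omega p-F>0$ on this arc.

For small $w$ we have $\dot\chi<0$. At a first zero of $\dot\chi$ we would have $\dot y=Ty/(\gamma w)>0$, and hence $\ddot\chi=-\gamma\dot X-\chi\dot y<0$. This is impossible.

Consequently $I$ is concave as a function of $w^2$, and $I(w)\ge I(m)w^2/m^2$. Define $q\ge0$ by

$$
q^2=\hat p_-^2+2I(w)-2I(m)w^2/m^2 .
$$

Then $q=0$ at $w=m$, and by (14)

$$
\hat p_-\le q<p_-\qquad(0<w\le m). \tag{15}
$$

We now use the variable $x=(m^2-w^2)/2\in[0,x_1]$, where $x_1=m^2/2$. Put $\beta=\hat E_--E_-(u)$. Equations (5), (10) and (15) give

$$
\beta_x\ge\frac T{\hat p_-}\ge\frac Tq,\qquad
(q^2/2)_x=\hat X_-+d+\frac{2I(m)}{m^2}=\mathrm{const}-x-\beta .
$$

The negative half of the fall takes finite time, since its endpoint is not an equilibrium. Thus $\int dx/q\le\int|\omega|\,dt<\infty$, and Lemma 6 applies.

**Step 3: the largest imbalance.** On $[0,m]$, let $\tilde U=U$ for $w\le w_0$ and $\tilde U=0$ for $w>w_0$. This function is continuous and nonnegative. Integrating (11) and using Lemma 4, we get

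$$
\hat\Pi\le\int_0^x\hat U\,dx,\qquad
\Pi\ge\int_0^x\tilde U\,dx\quad\text{if }w\le w_0. \tag{16}
$$

The first inequality is strict for $x>0$. Put

$$
\sigma=\hat U-\tilde U,\qquad \Sigma(x)=\int_0^x\sigma\,dx,\qquad s=\max\sigma .
$$

At $w=0$ we have $\hat\Pi=\Pi$. Hence $\Sigma(x_1)>0$ and $s>0$, while $\sigma(x_1)=0$.

Since $E$ decreases on the negative half of the rise, $\hat U-\beta$ is nonnegative and nondecreasing in $x$. In particular, $\hat U$ is increasing in $x$. We can therefore choose $x_*<x_1$, with corresponding level $w_*\le w_0$, such that $\sigma(x_*)=s$. For $x\ge x_*$,

$$
\tilde U(x)\ge\hat U(x)-s\ge\hat U(x)-\hat U(x_*)\ge T\big(\varphi(x)-\varphi(x_*)\big).
$$

Let $M=T\int_{x_*}^{x_1}dx/q$. For $x_*<x<x_1$, equations (15) and (16), together with Lemma 6, yield

$$
p_+>q,\qquad \hat p_+^2\le p_+^2+2\Sigma,\qquad
p_+^2+\Sigma\ \ge\ q^2+\int_0^x(\hat U+\tilde U)\,dx\ \ge\ Mx .
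$$

If $\Sigma>0$, then $\hat p_+\le p_++\Sigma/p_+$. Since $\Sigma\le sx$, we obtain

$$
\frac1{p_+}-\frac1{\hat p_+}\le\frac{\Sigma}{p_+(p_+^2+\Sigma)}<\frac{s}{Mq}.
$$

If $\Sigma\le0$, the left side is nonpositive, so it is again less than $s/(Mq)$.

Finally, at level $w_*$ we have $s=E_+-\hat E_+-\Delta$. Using $\Delta\ge0$ and (5),

$$
s\le E_+(w_*)-E_+(-w_*)
\le T\int_{x_*}^{x_1}\Big(\frac1{p_+}-\frac1{\hat p_+}\Big)dx
<\frac{sT}{M}\int_{x_*}^{x_1}\frac{dx}q=s .
$$

This is a contradiction. ∎

### 4.4 Recurrence produces a loop

We use Brouwer's lemma in the following form [9; 10, Proposition 1.3].

> If an orientation-preserving homeomorphism $f$ of the plane has no fixed point, and an open disk $B$ satisfies $f(B)\cap B=\emptyset$, then $f^n(B)\cap B=\emptyset$ for all $n\ge1$.

The same statement holds for an orientation-preserving embedding of a simply connected plane domain into itself. Indeed, the direct limit of the domain under $f$ is an increasing union of open disks, and hence a plane. The induced map is a homeomorphism with the same fixed points.

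A point is *nonwandering* if each of its neighborhoods meets its own image under the flow at arbitrarily large times.

**Proposition 8.** *If a point $z\in\mathcal S$ with $r\le k$ is nonwandering for (2), then a loop exists.*

*Proof.* The return map to $\mathcal S$ need not be continuous or everywhere defined. We repair this by changing the flow in a thin tube around the axis, and then let the tube shrink.

Fix $0<\eta<\delta_0/4$, and set $K_j=\mathcal S\cap\{r<k+j\eta\}$ for $j=1,2$. These are convex open sets in the coordinates $(\omega,X)$. Let $B$ be a disk about $z$, of radius at most $\eta$, with closure in $K_1$.

The points of $B$ whose forward orbits return to $B$ form a nonempty open set. The orbits that meet the curve $\mathcal A$ form a null set, and by transversality they meet $\mathcal S$ in a planar null set. We may therefore fix an orbit segment from $B$ to $B$ that avoids $\mathcal A$.

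**Step 1: modification.** Take $\varepsilon>0$ so small that the *zone* $\{\omega>0,\ \rho\le2\varepsilon\}$ misses this segment and $\bar B$. Keep $\dot\omega=p$, and replace (7) by

$$
\dot p=-\gamma p-(\alpha\omega+\kappa)G,\qquad
\dot G=-G+\alpha\omega(cp+\Lambda')+\kappa p . \tag{17}
$$

Here $\alpha(\rho)\in[0,1]$ is smooth, vanishes exactly for $\rho\le\varepsilon$, and equals $1$ for $\rho\ge2\varepsilon$. Whatever $\kappa$ is,

$$
\rho\dot\rho=-\gamma p^2-G^2+\alpha\omega G\big((c-1)p+\Lambda'\big).
$$

Choose $\varepsilon'\in(\varepsilon,2\varepsilon)$ so close to $\varepsilon$ that $\dot\rho\le-\rho/2$ in the *core* $\mathcal N\cap\{\rho\le\varepsilon'\}$. Let $\kappa(\rho)\ge0$ be smooth, equal to $\gamma$ near $0$, and positive exactly for $\rho<\varepsilon'$.

The modified field is smooth and has the following properties.

- The axis consists of equilibria, and $\mathcal S$ is still transversal.
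- Near the axis, $p\dot G-G\dot p=\gamma\rho^2+d\,pG\ge\rho^2$. Orbits therefore wind around it.
- An orbit that enters the core with $r\le k+3\eta$ stays there and moves only $O(\varepsilon)$ afterward.
- In $\mathcal N$ outside the core, (9) still holds, because the terms containing $\alpha$ cancel.

**Step 2: bounds.** We claim that, for small $\varepsilon$, the value of $r$ increases by at most $O(\varepsilon)$ along any modified orbit segment in the shell $k+\eta\le r\le k+3\eta$.

On the axis, $r=|T/\omega-d|\sqrt{1+\omega^2}$. The axis thus meets the shell in two compact arcs. On the arc with $\omega<T/d$, both $P$ and $dr/d\omega$ are negative. On the other, both are positive. Near each arc, $r|_{\mathcal A}$ is therefore a smooth increasing function of $\Lambda$.

Fix a small $\delta\le\delta_0$, independent of $\varepsilon$. During one stay in $\{\rho\le\delta\}$, the function $W$ decreases until the core is reached. Between the first and last visits to the zone during that stay, $\Lambda$, and hence $r$, can thus increase by only $O(\varepsilon)$.

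Outside the zone, $\dot r\le-\eta$. Between zone visits belonging to different stays, the orbit spends a time outside the zone that is bounded below independently of $\varepsilon$. The resulting decrease exceeds the $O(\varepsilon)$ increase. This proves the claim.

For small $\varepsilon$, orbits from $K_j$ therefore remain in $\{r<k+(j+1)\eta\}$. Since $\dot\omega=T-d\omega-Y$ still holds, they are uniformly bounded.

**Step 3: the return map.** Every orbit from $K_2$ returns to $\mathcal S$. Otherwise its speed has no further positive local maximum. By Lemma 2, the speed is then eventually positive and monotone. The limit set has $p\equiv0$, so it lies on the axis. The orbit must then wind, which is a contradiction.

The boundary of $\mathcal S$ in the plane $p=0$ is the axis, which is now invariant. Hence the first-return map $f:K_2\to\mathcal S$ is an orientation-preserving embedding.

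The set $O=\bigcup_{n\ge0}f^n(K_1)$ is open and lies in $K_2$. It is connected, since the chosen segment shows that $f(K_1)$ meets $K_1$. Add to $O$ the interiors of all Jordan curves in it. The result is a simply connected domain in $K_2$, which $f$ maps into itself.

We know that $f^n(B)$ meets $B$ for some $n\ge1$. By Brouwer's lemma, either $f(B)$ meets $B$, or $f$ has a fixed point in $K_2$. In both cases we obtain a modified orbit arc $\Gamma$ from $\mathcal S$ to its first return. Its endpoints are $O(\eta)$ apart, it lies in $\{r\le k+3\eta\}$, and it avoids the core.

**Step 4: passage to the limit.** Let $\eta\to0$ and $\varepsilon\to0$, passing to subsequences as needed.

The arcs $\Gamma$ do not collapse. Either they start at points tending to $z$, or they are periodic and must leave $\mathcal N$, by (9). In both cases their limit contains a nonconstant orbit arc of (2), on which $p\not\equiv0$.

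Along $\Gamma$, the speed falls, possibly makes one excursion into $\{\omega\le0\}$, and then rises. Let $u$ and $v$ be the limits of its minimum and maximum. Then $u<v$, and $v>0$ because $T/\omega<X+d$ on $\mathcal S$.

By part 1 of Lemma 2, the excursions have bounded duration. They converge to a point with $\omega=p=0$, or to an excursion of (2) in $\{r\le k\}$. In the second case, part 2 of that lemma supplies the two branches over $[u,0]$.

At nonnegative levels, $d(p^2/2)/d\omega=\dot p$ is uniformly bounded. We may thus assume that the functions $p_\pm^2$ converge uniformly and that the branches converge in the Hausdorff metric. Where the limit $p_\pm$ is positive, the branches eventually miss the zone, and they converge to an orbit arc of (2).

Consider a limit point with $p=0$ that is off the axis. There $\dot p\ne0$, so the approximating branches end at a nearby turning point. The point is therefore the limiting top or bottom, and it is the only limit point at its level. At every other zero of $p_\pm$, the only limit point is the point of the axis.

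Each limit branch is thus a compact set with one point per level, and hence a continuous graph. This gives (L1), (L2) and the first part of (L3).

It remains to check the sign in (L3) at an interior zero $w$ with $P(w)\ne0$. If an orbit arc adjoins $w$, it reaches the axis in finite time, and $\ddot p=-P$ gives the sign. Otherwise $w$ is a limit of other zeros. Near $w$, the function $W$ decreases along $\Gamma$. Since $W=\gamma\Lambda$ on the axis, comparing these zeros gives $\pm\Lambda'(w)\le0$, as required. ∎

### 4.5 Proof of Theorem 1

By Propositions 5, 7 and 8, there are no loops, and $\mathcal S\cap\{r\le k\}$ contains no nonwandering point.

Consider a nonconstant orbit that is bounded for all $t\in\mathbb R$ and consists of nonwandering points. It misses $\mathcal S$. By (8), a point of the axis that is not an equilibrium is not an extremum of the speed. The speed therefore has no positive local maximum.

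By Lemma 2, the speed is positive and monotone near $t=\pm\infty$. The orbit thus tends to an equilibrium in each direction. If the two equilibria coincided, the speed would fall once and rise once. By Lemma 2 and (8), the closure of the orbit would then be a loop. Hence *such an orbit joins two different equilibria*.

Now let $\Omega$ be the positive limit set of a solution. It is compact and invariant, and its points are nonwandering. If it contains an asymptotically stable equilibrium, the solution converges to that equilibrium. Otherwise, by Section 3.2, it contains at most one equilibrium. It then contains no nonconstant orbit, and so it is a single equilibrium. This proves part 1. Part 2 follows from part 1 and Section 3.2.

For part 3, Section 3 shows that $e_1$ and $e_3$ are asymptotically stable, and that $e_2$ is a hyperbolic saddle with a one-dimensional unstable manifold. Part 1 gives the partition of the state space.

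Points of a homoclinic orbit to a hyperbolic equilibrium are nonwandering. By the above, $e_2$ therefore has no homoclinic orbit, and each of its unstable branches tends to $e_1$ or $e_3$.

Suppose both branches had the same limit. The union of that region of attraction with the stable manifold of $e_2$ would then be open. Its complement, the other region of attraction, is open and nonempty. This contradicts the connectedness of $\mathbb R^3$.

The branches thus have different limits. Arbitrarily near any point of the stable manifold there are solutions that follow either branch. The manifold is therefore the boundary of both regions.

Finally, the argument for $\Omega$ also applies to the negative limit set of an orbit bounded for all time. Any such nonconstant orbit must therefore come from $e_2$. ∎

### 4.6 Illustrative example

Take $D=L=R=1$ and $b=4$, as in [1]. The equilibrium equation is

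$$
T_m=\omega+\frac{16\omega}{1+\omega^2}.
$$

The right side has critical points at $\omega^2=7\pm4\sqrt2$, with critical values $T_-\approx7.73$ and $T_+\approx9.07$.

The Lyapunov condition of [1] holds for $T_m\le13/\sqrt3\approx7.51$. Theorem 1 gives convergence for every $T_m>0$ and every $J>0$. For $T_m\notin[T_-,T_+]$, the equilibrium is globally asymptotically stable.

For $T_m=9$, the equilibrium speeds are $1$, $4-\sqrt7$ and $4+\sqrt7$. For every inertia, each initial state off the stable manifold of the middle equilibrium leads to the speed $1$ or the speed $4+\sqrt7$.

**Remark.** A simulation in [1] starts at speed $4.5$ and converges to $1$, although $4+\sqrt7$ is closer. Theorem 1 identifies what decides the outcome. It is the position of the full initial state, currents included, relative to the stable manifold of the saddle.

## 5. Conclusion

For a constant-field, round-rotor generator without damper windings, with constant driving torque, positive damping and a series RL load, every trajectory converges to an equilibrium. In the bistable range, a single stable manifold separates the two regions of attraction, and there is no other attractor.

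The proof gives neither a convergence rate nor a formula for that manifold. It does not cover saliency, rotor circuit dynamics, loads with several time constants, or the two-machine system of [1].

## Appendix A. Proof of Lemma 6

The left side of the inequality vanishes at $x=0$. Its second derivative is at most $-2-\beta_x+T/q<0$, so it is concave. It therefore suffices to take $x=x_1$.

Use $\varphi\in[0,2\vartheta]$ as the variable, where $2\vartheta=\varphi(x_1)$. Then $dx=q\,d\varphi$ and

$$
q_{\varphi\varphi}+q=-T-e,\qquad\text{where } e=\beta_\varphi-T\ge0 .
$$

We have $2\vartheta<\pi$. Otherwise, multiplying by $\sin\varphi$ and integrating over $[0,\pi]$ would give $q|_{\varphi=\pi}<0$.

Since

$$
\int_0^{x_1}\beta\,dx=T\int_0^{2\vartheta}\varphi q\,d\varphi+\int_0^{2\vartheta}e\,(x_1-x)\,d\varphi,
$$

it is enough to prove

$$
T\int_0^{2\vartheta}2(\vartheta-\varphi)q\,d\varphi\le\int_0^{2\vartheta}e\,(x_1-x)\,d\varphi. \tag{A.1}
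$$

Let

$$
\psi(\varphi)=\frac{2\vartheta\sin(\vartheta-\varphi)}{\sin\vartheta}-2(\vartheta-\varphi).
$$

This function is odd about $\vartheta$ and vanishes at $0$, $\vartheta$ and $2\vartheta$. It satisfies

$$
\psi''+\psi=-2(\vartheta-\varphi),\qquad \psi'(2\vartheta)=2-2\vartheta\cot\vartheta>0 .
$$

On $[0,\vartheta]$ we have $0\le-\psi''\le2\vartheta$, and hence $0\le\psi\le\vartheta^3/4$. Two integrations by parts give

$$
\int_0^{2\vartheta}2(\vartheta-\varphi)q\,d\varphi
=\int_0^{2\vartheta}\psi\,(T+e)\,d\varphi-\psi'(2\vartheta)\,q|_{\varphi=2\vartheta}
\le\frac{\vartheta^3}{4}\int_0^\vartheta e\,d\varphi .
$$

On the other hand, $q_{\varphi\varphi}\le-T$ implies $q\ge T\varphi(2\vartheta-\varphi)/2$. For $\varphi\le\vartheta$, it follows that

$$
x_1-x\ge\int_\vartheta^{2\vartheta}q\,d\varphi\ge\frac{T\vartheta^3}{3}.
$$

The last two estimates prove (A.1). ∎
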